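# Sharp Rates for Convex and Concave Penalized Estimation of Gaussian Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine high-dimensional rates for the penalized likelihood estimator of Aragam and Zhou, which searches over all directed acyclic graphs and assumes neither faithfulness nor a known ordering. Error is measured by Kullback–Leibler divergence per node. Our main result is that the shape of the penalty changes the exponent of the rate. For every $\eta>0$ there are faithful, well-conditioned networks of bounded degree on which the global minimizer has error $O(\log p/n)$ under the minimax concave penalty, but error at least $n^{-1/2-\eta}$ under the $\ell_1$ penalty, however it is tuned. The exponent $1/2$ is sharp. No such gap occurs in well-conditioned regression, or when the ordering is known. We also analyze local minimizers, which are what algorithms return. If the precision matrix has degree $\Delta$ and condition number $\kappa$, then all local minimizers are simultaneously consistent when $\log p=o(n)$, at the rate $(\log p/n)^{\alpha}$ for an explicit $\alpha(\Delta,\kappa)$. This exponent is exact for every $\Delta\ge3$ and $\kappa>1$.

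**Keywords:** Bayesian networks, concave penalization, Lasso, local minimizers, Cholesky factorization

## 1 Introduction

A Gaussian distribution on $p$ variables can be written as a Bayesian network in up to $p!$ ways, one for each ordering. These directed acyclic graphs (DAGs) have the same likelihood and very different numbers of edges. A penalty therefore has two jobs. It must select parents, as in regression, and it must select the ordering. Can a convex penalty do both?

Aragam and Zhou (2015) proposed a penalized likelihood estimator for this problem, together with a coordinate descent algorithm, CCDr, that handles thousands of variables. They found empirically that concave penalties outperform the $\ell_1$ penalty. Their theory holds $p$ fixed. They left open the case $p\gg n$, stressing that guarantees for local minimizers are the ones that matter in practice. They also left open how the implied estimate of the precision matrix compares with covariance selection.

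We answer these questions for the Kullback–Leibler loss, which is the expected shortfall in test log-likelihood. We show that:

- The $\ell_1$ penalty can lose almost a factor of $\sqrt n$ against a concave penalty, even with exact global optimization and the best possible tuning (Theorems 3 and 4).
- Every local minimizer is consistent for a sparse, well-conditioned precision matrix when $\log p=o(n)$, whatever ordering it has chosen (Theorem 1).
- The worst-case rate of local minimizers has an exact exponent, which is strictly smaller than that of covariance selection (Theorem 2).

The first of these has no counterpart in well-conditioned regression, where the Lasso attains the fast rate (Bickel et al., 2009). The mechanism is as follows. The $\ell_1$ norm will accept a small saving on a few large coefficients in exchange for a very large number of tiny ones. It is then unable to estimate the tiny coefficients that its own choice has created.

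Section 2 fixes notation and Section 3 defines the estimator. Section 4 states the results and discusses their assumptions. The proofs are in the Appendix.

### 1.1 Related work

The first high-dimensional analysis of a score-based method is due to van de Geer and Bühlmann (2013). It concerns global minimizers under the $\ell_0$ penalty and places conditions on every equivalent DAG. Aragam et al. (2015) treat $\ell_1$ and concave penalties for the least squares score, uniformly over orderings. Their bounds depend on the largest in-degree among all equivalent DAGs, which is of order $p$ already for a binary tree. Champion et al. (2018) study the $\ell_1$ penalty with equal error variances. Ye et al. (2021) and Deng et al. (2024) prove consistency of concave penalized global minimizers for fixed $p$, and Deng et al. (2026) give a nonasymptotic treatment of generalized linear DAGs. To our knowledge, these works neither cover arbitrary local minimizers when some equivalent DAGs are dense, nor separate the rates of different penalties.

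Ng et al. (2024) observed that the $\ell_1$ norm need not favour the sparsest equivalent DAG. That alone costs nothing in rate, since for fixed $p$ every ordering attains the parametric rate. The closest lower bound is that of Zhang et al. (2017), who prove an $n^{-1/2}$ barrier for separable penalties in sparse regression. Their designs become increasingly ill-conditioned. Our examples have condition number at most 35.

Several of our tools are borrowed. The analysis of stationary points follows Zhang and Zhang (2012) and Loh and Wainwright (2015), with a mixed $\ell_1$–$\ell_2$ noise bound in the spirit of Bellec et al. (2018). The use of polynomial approximation to prove decay is due to Demko et al. (1984), and the description of fill by paths to Rose et al. (1976). For positive results on sparse approximate Cholesky factors of structured matrices, see Kyng et al. (2016) and Schäfer et al. (2021).

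## 2 Preliminaries

### 2.1 Background and notation

The rows of $X\in\mathbb R^{n\times p}$ are independent draws from $\mathcal N(0,\Sigma)$, with $p\ge n$. Write
$$\Theta=\Sigma^{-1},\qquad \widehat\Sigma=X^TX/n,\qquad E=\widehat\Sigma-\Sigma,\qquad \lambda_0=\sqrt{\log p/n}.$$
We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_1$ for the sum of the absolute entries, and $\|\cdot\|_{1\to1}$ for the largest absolute column sum. Vectors indexed by a subset are extended by zero. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on $n$ or $p$.

A linear structural equation model with coefficients $\beta_{ij}$ and error variances $\omega_j^2$ is encoded by the matrix $U=[u_1|\cdots|u_p]$ with $u_{jj}=1/\omega_j$ and $u_{ij}=-\beta_{ij}/\omega_j$. This is the matrix $R-\Phi$ of Aragam and Zhou (2015), who adapted the parametrization from Städler et al. (2010). We call $U$ a *DAG* if its diagonal is positive and the graph with an edge $i\to j$ for each nonzero off-diagonal $u_{ij}$ is acyclic. Its precision matrix is $UU^T$, and its loss is
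$$D(U)=\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\big\|\,\mathcal N(0,(UU^T)^{-1})\big).$$

### 2.2 Orderings and equivalence

A DAG is *compatible* with an ordering $\pi$, written $\prec$, if $i\prec j$ for each edge $i\to j$. There is exactly one compatible DAG $U^\pi$ with precision matrix $\Theta$. With $S=\{i:i\preceq j\}$ and $T=\{i:i\succeq j\}$, its columns are
$$u_j^\pi=\frac{\Sigma_{SS}^{-1}e_j}{\sqrt{(\Sigma_{SS}^{-1})_{jj}}}=\frac{\Theta\,\Theta_{TT}^{-1}e_j}{\sqrt{(\Theta_{TT}^{-1})_{jj}}}.\tag{1}$$
Both formulas give the standardized residual of variable $j$ on its predecessors. In particular,
$$h^T\Sigma u_j^\pi=e_j^Th/u_{jj}^\pi\qquad\text{for every }h\text{ supported on }S.\tag{2}$$
If $U$ is compatible with $\pi$, put $H=U-U^\pi=[h_1|\cdots|h_p]$ and $x_j=u_{jj}/u_{jj}^\pi$. Then (2) gives
$$D(U)=\sum_j\Big\{x_j-1-\log x_j+\tfrac12h_j^T\Sigma h_j\Big\}.\tag{3}$$

## 3 The Penalization Framework

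### 3.1 The estimator

The estimator minimizes $Q=L+P$ over DAGs, where
$$L(U)=\sum_j\Big\{-\log u_{jj}+\tfrac12u_j^T\widehat\Sigma u_j\Big\},\qquad P(U)=\sum_{i\ne j}p_\lambda(|u_{ij}|).\tag{4}$$
The value $L(U^\pi)$ does not depend on $\pi$. In the notation of (3),
$$L(U)-L(U^\pi)=\sum_j\Big\{x_j-1-\log x_j+\tfrac12h_j^T\widehat\Sigma h_j\Big\}+\langle EU^\pi,H\rangle.\tag{5}$$

### 3.2 Penalties and stationary points

Unless stated otherwise, $p_\lambda$ is continuously differentiable on $[0,\infty)$, vanishes at zero, and satisfies
$$(\lambda-t/\gamma)_+\le p_\lambda'(t)\le\lambda\tag{6}$$
for a fixed $\gamma>0$. This covers the $\ell_1$ penalty, SCAD (Fan and Li, 2001) and the minimax concave penalty, or MCP (Zhang, 2010). The last two are bounded by a constant multiple of $\lambda^2$.

When $p>n$ and the penalty is bounded, $Q$ is unbounded below, because one variable can be interpolated by $n$ others. Some restriction is therefore needed. We work on
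$$\mathcal D_\lambda=\Big\{U\text{ a DAG}:\ \sum_{i\ne j}|u_{ij}|\le1/\lambda\ \text{ for all }j\Big\}.$$
For the $\ell_1$ penalty nothing is lost. Differentiating along a rescaling of $u_j$ shows that every local minimizer satisfies $u_j^T\widehat\Sigma u_j+\lambda\sum_{i\neq j}|u_{ij}|=1$, and so lies in $\mathcal D_\lambda$.

We call $\widehat U\in\mathcal D_\lambda$ *stationary for $\pi$* if it is compatible with $\pi$, and the one-sided derivative of $Q$ at $\widehat U$ towards any other such element of $\mathcal D_\lambda$ is nonnegative. A local minimizer is stationary for each of its topological sorts. The same holds for a fixed point of the CCDr coordinate updates that lies in $\mathcal D_\lambda$, since $Q$ is a smooth function plus a separable one.

## 4 High-Dimensional Theory

### 4.1 Conditions

We use three conditions. The first is assumed throughout.

**(A)** The eigenvalues of $\Theta$ lie in an interval $[a,\kappa a]$ that contains $1$.

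**(B)** Each row of $\Theta$ has at most $\Delta$ nonzero off-diagonal entries.

**(C)** $\|\Sigma_{SS}^{-1}\|_{1\to1}\le M$ for every set $S$ of variables.

Condition (A) bounds the condition number and fixes the scale. Condition (B) holds for every Bayesian network of bounded degree. Condition (C) holds with $M=2\kappa$ when $\Theta$ is diagonally dominant, because Schur complements inherit that property. None of the conditions requires the DAGs $U^\pi$ to be sparse.

### 4.2 Rates for local minimizers

For $\Delta\ge3$ and $\kappa>1$, define
$$b=\Delta-1,\qquad r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha=\frac{\log(1/r^2)}{\log(b/r^2)}\in(0,1).\tag{7}$$

**Theorem 1.** *Assume (A) and (B). There are constants $C_0,C,c$, depending only on $(\Delta,\kappa,\gamma)$, for which the following holds with probability at least $1-1/p$. For every $\lambda\in[C_0\lambda_0,c]$, every ordering $\pi$, and every $\widehat U$ stationary for $\pi$,*
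$$\max_j\|\widehat u_j-u_j^\pi\|^2\le C\lambda^{2\alpha},\qquad D(\widehat U)/p\le C\lambda^{2\alpha},$$
*and no node of $\widehat U$ has more than $C\lambda^{2\alpha-2}$ parents.*

With $\lambda=C_0\lambda_0$, the rate is $(\log p/n)^\alpha$. An algorithm may thus orient many edges wrongly and still estimate the distribution consistently. The exponent cannot be improved.

**Theorem 2.** *Fix $\Delta\ge3$, $\kappa>1$ and $\gamma>0$. There are $C,c$ with the following property. If $n$ is large and $p\ge n^C$ is a multiple of $4$, then for some $\Theta$ satisfying (A) and (B), with probability at least $1-1/p$,*
$$D(\widehat U)/p\ge\lambda^{2\alpha}\big/\log^C(1/\lambda)$$
*for every $\lambda\in[C_0\lambda_0,c]$ and every stationary point $\widehat U$, including the global minimizers.*

Under (A) and (B), undirected estimators attain loss $O(\log p/n)$ per node (Cai et al., 2011). Estimating $\Theta$ through (4) is therefore polynomially slower in the worst case. For example, $\Delta=4$ and $\kappa=100$ give $\alpha\approx0.27$.

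### 4.3 The main result

The distribution in Theorem 2 has no sparse DAG. We now ask what global optimization gains when a sparse DAG does exist.

**Theorem 3.** *Assume (A) and (C). There are constants $C_0,C,c$, depending only on $(\kappa,M,\gamma)$, such that with probability at least $1-2/p$, for every $\lambda\in[C_0\lambda_0,c]$:*

1. *Every stationary point satisfies $D(\widehat U)\le Cp\lambda$.*
2. *Every global minimizer over $\mathcal D_\lambda$ satisfies $D(\widehat U)\le C\{\min_\pi P(U^\pi)+p\lambda_0^2\}$.*

Suppose that some $U^\pi$ has $O(p)$ edges and $\lambda=C_0\lambda_0$. For the MCP or SCAD, part 2 gives loss $O(\log p/n)$ per node. For the $\ell_1$ penalty it gives only $O(\sqrt{\log p/n})$, which part 1 already guarantees for an arbitrary ordering. Our main result shows that this gap is real.

**Theorem 4.** *Fix $\eta\in(0,1/2)$. There is $C_\eta$ such that the following holds when $n$ is large and $n^{C_\eta}\le p\le\exp(n^{\eta/2})$. Some covariance matrix $\Sigma$*

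- *has unit diagonal, and satisfies (A) with $\kappa=35$ and (C) with an absolute constant $M$;*
- *is faithful to a DAG whose degrees are at most $C_\eta$ and whose edge weights are at least $1/C_\eta$ in absolute value;*

*and yet, with probability at least $1-1/n$, for every $\lambda>0$, every global minimizer of the $\ell_1$-penalized objective satisfies*
$$D(\widehat U)/p\ge n^{-1/2-\eta}.\tag{8}$$
*If $p$ is a multiple of $12$, there is also such a $\Sigma$ for which (8) holds, with the same probability, for the global minimizers over all DAGs under every convex penalty with $p_\lambda(0)=0$ and $p_\lambda'(0+)\ge C_0\lambda_0$. Here $C_0$ is an absolute constant.*

The exponent $1/2$ is sharp by Theorem 3. It remains sharp over all networks of bounded degree, without (C); see the remark in Section A.2. If the ordering were known, the $\ell_1$ penalty would attain $\log p/n$ on these same networks, by Lemma 8 with $k$ constant. The whole loss comes from the ordering that the penalty selects.

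For concave penalties, the word "global" cannot be dropped from Theorem 3.

**Proposition 5.** *Take the second covariance matrix of Theorem 4 and any penalty satisfying (6). There are $C_0$ and $c$, depending on $(\eta,\gamma)$, such that with probability at least $1-1/p$, for each $\lambda\in[C_0\lambda_0,c]$, some local minimizer over $\mathcal D_\lambda$ has $D(\widehat U)/p\ge\lambda^{1+\eta}$.*

For sparse networks satisfying (A) and (C), the worst-case rates are therefore as follows, up to logarithms and an arbitrarily small power of $n$.

| Penalty | Global minimizer | Worst local minimizer |
|---|---|---|
| MCP, SCAD | $n^{-1}$ | $n^{-1/2}$ |
| $\ell_1$ | $n^{-1/2}$ | $n^{-1/2}$ |

### 4.4 Discussion of the assumptions

The upper bounds need no faithfulness and no lower bound on edge weights. They also need no relation between $\gamma$ and $\kappa$, so they cover the value $\gamma=2$ used by Aragam and Zhou (2015). A smaller $\gamma$ only changes the constants.

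Theorem 4 holds in spite of faithfulness, unit variances and edge weights that do not shrink with $n$. It does not rely on exact cancellations, since its proof applies to an open set of parameters. It is nevertheless a worst-case statement, and the degree in the construction grows exponentially in $1/\eta$. Only its first part covers all $\lambda>0$. The other results use the customary range $\lambda\ge C_0\sqrt{\log p/n}$.

## 5 Conclusion

In well-conditioned regression, a concave penalty reduces bias but leaves the exponent of the rate unchanged. For Bayesian networks it can double the exponent, because the penalty also chooses the ordering. Local minimizers remain consistent for $p\gg n$ under either kind of penalty, at a worst-case rate determined by the degree and the condition number.

The fast rate is proved here only for global minimizers, and we give no efficient way to compute them. It would be useful to know for which networks the CCDr solution path reaches a good ordering, and what the exact $\ell_1$ exponent is for a given small degree.

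## Appendix

### A.1 Technical preliminaries

Under (A), the eigenvalues of $\Sigma$ and $\Theta$ lie in $[1/\kappa,\kappa]$. By (2) and the Cauchy–Schwarz inequality, $(x_j-1)^2\le h_j^T\Sigma h_j$. Also $0\le x-1-\log x$ for $x>0$, and $x-1-\log x\le(x-1)^2$ for $x\ge1/2$. So (3) gives
$$\|H\|_F^2\le2\kappa D(U),\qquad\text{and}\qquad D(U)\le2\kappa\|H\|_F^2\ \text{ if }\max_j\|h_j\|^2\le\frac1{4\kappa}.\tag{9}$$

**Lemma 6.** *Assume (A) and $\lambda_0\le c$. There is an event $\mathcal A$ of probability at least $1-1/p$ on which, for all sets $J$, all vectors $u,v$ and all integers $1\le s\le\lambda_0^{-2}$,*
$$\|E_{JJ}\|\le C\big(\lambda_0\sqrt{|J|}+\lambda_0^2|J|\big),\tag{10}$$
$$|u^TEv|\le C\lambda_0\sqrt s\,\big(\|u\|+\|u\|_1/\sqrt s\big)\big(\|v\|+\|v\|_1/\sqrt s\big),\tag{11}$$
$$|v^TEv|\le\|v\|^2/(2\kappa)+C\lambda_0^2\|v\|_1^2.\tag{12}$$

**Proof.** With probability at least $1-2e^{-t^2/2}$, the singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$ (Davidson and Szarek, 2001). Take $t^2=8m\log p$ and sum over all sets of each size $m$. This gives (10).

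Sort the entries of $v$ by magnitude and split them into groups of $s$. This writes $v$ as a sum of $s$-sparse vectors whose norms total at most $\|v\|+\|v\|_1/\sqrt s$. Doing the same for $u$ and applying (10) gives (11). Taking $s=\lfloor c'\lambda_0^{-2}\rfloor$ with $c'$ small gives (12). ∎

**Lemma 7.** *Fix $\Delta\ge3$. For every large even $N$ there is a $\Delta$-regular graph on $N$ vertices with two properties. Its nontrivial adjacency eigenvalues are at most $2\sqrt b+1/10$ in absolute value. For all but $\sqrt N$ vertices, the ball of radius $R_N=\lfloor\frac15\log_bN\rfloor$ induces a tree.*

**Proof.** A uniformly random regular graph has the first property with probability tending to one (Friedman, 2008). Exposing a ball edge by edge in the configuration model shows that it contains a cycle with probability $O(b^{2R_N}/N)$. The expected number of exceptional vertices is thus $O(N^{2/5})$, and Markov's inequality applies. ∎

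We call the non-exceptional vertices *tree-like*.

### A.2 Proof of Theorem 1

The next lemma is deterministic on $\mathcal A$, so it covers all $p!$ orderings at once.

**Lemma 8.** *Assume (A), and let $C_0,C,c$ be suitable constants depending on $(\kappa,\gamma)$. On $\mathcal A$, let $\lambda\ge C_0\lambda_0$ and let $\widehat U$ be stationary for $\pi$. Let $k$ be an integer with $k\lambda^2\le c$. Suppose that the entries of $u_j^\pi$ outside some set $K\ni j$ with $|K|\le k$ have squared norm at most $k\lambda^2$. Then $\|\widehat u_j-u_j^\pi\|^2\le Ck\lambda^2$, and $j$ has at most $Ck$ parents.*

**Proof.** In this proof $u=\widehat u_j$, $u^*=u_j^\pi$, and subscripts denote coordinates. Let $w=u^*_K$ and $h=u-w$. Then $\|w\|\le\sqrt\kappa$ and $\|w\|_1\le\sqrt{k\kappa}\le1/\lambda$, so $w$ is a feasible column. Stationarity towards $w$ gives
$$0\le\frac{h_j}{u_j}-h^T\widehat\Sigma u+\lambda\|h_K\|_1-\sum_{i\notin K}|h_i|\,p_\lambda'(|h_i|).$$
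By (2), $h_j/u_j\le h_j/w_j=h^T\Sigma u^*$. Hence
$$h^T\widehat\Sigma h\le h^T\Sigma(u^*-w)-h^TEw+\lambda\sqrt k\,\|h\|-\sum_{i\notin K}|h_i|\,p_\lambda'(|h_i|).$$
The first term on the right is at most $\kappa\lambda\sqrt k\|h\|$. By (11) with $s=k$, the second is at most $C\lambda_0(\sqrt k\|h\|+\|h_{K^c}\|_1)$. On the left we use (12). Since $\|h_{K^c}\|_1\le1/\lambda\le1/\lambda_0$,
$$\lambda_0^2\|h\|_1^2\le2k\lambda_0^2\|h\|^2+2\lambda_0\|h_{K^c}\|_1.$$
For $c$ small we obtain, with $C_1$ depending only on $\kappa$,
$$\frac{\|h\|^2}{4\kappa}\le C_1\lambda\sqrt k\,\|h\|+\sum_{i\notin K}|h_i|\big\{C_1\lambda_0-p_\lambda'(|h_i|)\big\}.\tag{13}$$

Choose $C_0$ so that $\xi:=C_1\lambda_0/\lambda\le\min\{1/2,\gamma/(8\kappa)\}$. By (6), $p_\lambda'(t)\ge\xi(\lambda-t/\gamma)$, so $C_1\lambda_0-p_\lambda'(t)\le t/(8\kappa)$. Then (13) gives $\|h\|\le8\kappa C_1\lambda\sqrt k$, which proves the first claim.

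We also have $C_1\lambda_0-p_\lambda'(t)\le t/\gamma-\lambda/2$. Inserting this in (13) gives $\|h_{K^c}\|_1\le Ck\lambda$. Thus $\|u\|\le C$ and $\|u\|_1\le C\sqrt k<1/\lambda$. The side constraint is inactive, so $|(\widehat\Sigma u)_i|=p_\lambda'(|u_i|)$ for every parent $i$.

At most $k+4\|h\|^2/(\gamma\lambda)^2\le Ck$ parents have $|u_i|>\gamma\lambda/2$. The others have $|(\widehat\Sigma u)_i|\ge\lambda/2$. Let $J$ consist of $s$ of these others, where $k\le s\le\lambda_0^{-2}$. Since $(\Sigma u^*)_J=0$, (11) gives
$$\lambda\sqrt s/2\le\|(\widehat\Sigma u)_J\|\le\kappa\|u-u^*\|+C\lambda_0\sqrt s.$$
For $C_0$ large this forces $s\le C_2k$, for a constant $C_2\ge1$. For $c$ small we have $C_2k+1\le\lambda_0^{-2}$, so there are at most $C_2k$ such parents. ∎

**Proof of Theorem 1.** Chebyshev approximation gives a polynomial $q$ of degree $m-1$ with $|1-tq(t)|\le2r^m$ on $[a,\kappa a]$. This interval contains the spectrum of $\Theta_{TT}$, so $\|\Theta_{TT}^{-1}-q(\Theta_{TT})\|\le2\kappa r^m$.

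The vector $\Theta q(\Theta_{TT})e_j$ is supported on the ball $K$ of radius $m$ about $j$ in the graph of $\Theta$, and $|K|\le3b^m$. By (1), the entries of $u_j^\pi$ outside $K$ have norm at most $Cr^m$, for every $\pi$.

Take the least $m$ with $r^{2m}\le b^m\lambda^2$, and put $k=\lceil Cb^m\rceil$. By (7), $k\lambda^2\le C\lambda^{2\alpha}$. Lemma 8 and (9) finish the proof. ∎

**Remark.** Suppose that $\Theta$ has an exact DAG $U^0$ of bounded degree, and consider a global minimizer under the $\ell_1$ penalty in the setting of Theorem 1. Each column $u$ of $\widehat U$ or $U^0$ has bounded norm and at most $\lambda_0^{-2}$ nonzero entries. So (11) with $s=\lceil\|u\|_1^2/\|u\|^2\rceil$ gives $|u^TEu|\le C\lambda_0\|u\|_1$. From $Q(\widehat U)\le Q(U^0)$ we get, for $C_0$ large,
$$D(\widehat U)\le P(U^0)-P(\widehat U)+C\lambda_0\big(\|\widehat U\|_1+\|U^0\|_1\big)\le Cp\lambda.$$

### A.3 Proof of Theorem 2

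Let $G$ be the bipartite double cover of the graph in Lemma 7 with $N=p/2$. It is connected, its second eigenvalue is bounded away from $\Delta$, and all but $2\sqrt N$ of its vertices are tree-like.

Marcus et al. (2015) show that the edges of any $\Delta$-regular graph can be signed so that the signed adjacency matrix $A$ has largest eigenvalue at most $2\sqrt b$. Since $G$ is bipartite, this gives $\|A\|\le2\sqrt b$. Set
$$\sigma=\frac{\kappa-1}{\kappa+1},\qquad\beta=\frac{\sigma}{2\sqrt b},\qquad\Theta=I-\beta A.$$
Then (A) and (B) hold.

**Lemma 9.** *Let $C\le\ell\le c\log p$. For every $\pi$, the matrix $U^\pi$ has at least $p\,b^\ell\ell^{-C}$ off-diagonal entries of absolute value at least $(r/\sqrt b)^\ell\ell^{-C}$.*

**Proof.** Let $\nu=\lceil C_1\log\ell\rceil$ and $m=\lceil C_2\log\ell\rceil$, with $C_1$ and then $C_2$ large. Let $S_0$ consist of the first $\lfloor p/(24\ell b^\nu)\rfloor$ variables of $\pi$.

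*Step 1: many pairs in $S_0$ are joined by paths that mostly stay far from $S_0$.* Let $W$ be the set of vertices at distance more than $m$ from $S_0$. The lazy random walk on $G$ has nontrivial eigenvalues in $[0,\mu]$ for a constant $\mu<1$. It cannot travel from $S_0$ to $W$ in $m$ steps, so $|W||S_0|/p\le\mu^m\sqrt{|W||S_0|}$. For $C_2$ large this gives $|W|\le p/16$.

Choose a non-backtracking walk $z_0,\dots,z_\ell$ uniformly at random. Each $z_q$ is uniform. Call the walk *good* if:

- every $z_q$ is at distance more than $\nu$ from $S_0$;
- neither endpoint lies in $W$;
- $z_0$ is tree-like.

These conditions fail with probabilities at most $1/4$, $1/8$ and $1/8$. So there are at least $pb^\ell/2$ good walks.

Given a good walk, join each endpoint by a shortest path to a nearest vertex of $S_0$. All three paths lie in the ball $\mathcal B$ of radius $R_N$ about $z_0$, which is a tree. The two vertices reached are distinct because $\ell>2m$. Call them $i\prec j$. The path from $j$ to $i$ in $\mathcal B$ has no interior vertex in $S_0$, and at most $2m$ of its vertices are not among the $z_q$.

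A good walk is determined by its endpoints, so each pair $\{i,j\}$ arises from at most $2(3b^m)^2$ good walks. We obtain at least $pb^\ell\ell^{-C}$ pairs.

*Step 2: each pair gives a large entry.* The set $T=\{y:y\succeq j\}$ contains $j$ and the complement of $S_0$. By (1),
$$\sqrt\kappa\,|u_{ij}^\pi|\ge\Big|\sum_{q\ge0}\beta^{q+1}A_{iT}A_{TT}^{\,q}e_j\Big|.$$
This is a signed sum over walks from $j$ to $i$ that stay in $T$ until their last step. The $q$th term is at most $\sigma^{q+1}$ in absolute value, and the same holds with $T\cap\mathcal B$ in place of $T$. Walks of length at most $R_N/2$ remain in $\mathcal B$. So restricting to walks in $\mathcal B$ changes the sum by at most $C\sigma^{R_N/2}$.

In the tree $\mathcal B$, all walks from $j$ to $i$ have the same sign. We may therefore keep only the following ones. Follow the path from $j$ to $i$. On arriving at one of the $z_q$, insert a closed walk of length at most $2\nu$ that avoids the preceding vertex of the path. Such closed walks avoid $S_0$. Different insertions give different walks, since each step along the path is the last departure from its starting vertex.

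The insertions at one vertex have total weight
$$g_\nu=\sum_{s\le\nu}\frac1{s+1}\binom{2s}{s}(b\beta^2)^s.$$
The full series $g$ satisfies
$$\beta g=\frac{1-\sqrt{1-\sigma^2}}{\sigma\sqrt b}=\frac r{\sqrt b},\qquad g-g_\nu\le\sum_{s>\nu}\sigma^{2s}\le\frac1\ell,$$
where the last inequality fixes $C_1$. Since $\beta\le\beta g_\nu<1$, the retained walks have total weight at least
$$\beta^{2m}(\beta g_\nu)^{\ell+1}\ge(r/\sqrt b)^\ell\ell^{-C}.$$
For $\ell\le c\log p$, this is at least twice the truncation error. ∎

**Proof of Theorem 2.** By Theorem 1, $\widehat U$ has at most $kp$ edges, where $k=C\lambda^{2\alpha-2}\le Cn$. Take the least admissible $\ell$ for which Lemma 9 supplies $2kp$ entries. Then $b^\ell\le k\log^Ck$, and $\ell\le c\log p$ because $p\ge n^C$.

At least half of the entries supplied by the lemma are zero in $\widehat U$. By (9),
$$D(\widehat U)/p\ge r^{2\ell}\ell^{-C}=(b^\ell)^{-\alpha/(1-\alpha)}\ell^{-C}\ge\lambda^{2\alpha}/\log^C(1/\lambda).\qquad∎$$

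### A.4 Proof of Theorem 3

By (1) and (C), $\|u_j^\pi\|_1\le M':=M\sqrt\kappa$ for all $\pi$ and $j$. Apply Lemma 8 with $K=\{j\}\cup\{i:|u_{ij}^\pi|>\lambda\}$ and $k=\lceil1+M'/\lambda\rceil$. On $\mathcal A$, every stationary point then satisfies
$$\|h_j\|^2\le C\lambda,\qquad|\mathrm{supp}\,\widehat u_j|\le C/\lambda,\qquad\|h_j\|_1\le C.\tag{14}$$
The third bound follows from the first two and $\|u_j^\pi\|_1\le M'$. With (9), this proves part 1.

For part 2, note that on $\mathcal A$ the entries of $EU^\pi$ are at most $C_1\lambda_0$ in absolute value, for every $\pi$. Put $\tau=32\kappa C_1\lambda_0$. Let $V=V^\pi$ keep the off-diagonal entries of $U^\pi$ of absolute value at most $\tau$, and be zero elsewhere.

*Step 1: the small entries.* As in van de Geer and Bühlmann (2013), we take a union bound over orderings. Fix $\pi$. The vectors $\varepsilon_j=Xu_j^\pi$ are independent standard Gaussian vectors, and $Xv_j$ is a function of those that precede $\varepsilon_j$. By (2), $n\langle EU^\pi,V\rangle=\sum_j\varepsilon_j^TXv_j$. Successive conditioning gives, for every $\vartheta>0$,
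$$\mathbb E\exp\Big\{n\vartheta\langle EU^\pi,V\rangle-\frac{n\vartheta^2}2\sum_jv_j^T\widehat\Sigma v_j\Big\}=1.$$
With probability at least $1-1/p$, the exponent is therefore at most $\log(p\cdot p!)$ for all $\pi$. By (12), $v_j^T\widehat\Sigma v_j\le2\kappa\|v_j\|^2+C\lambda_0^2$. Taking $\vartheta=1/(32\kappa^2)$ gives
$$\langle EU^\pi,V\rangle\le\frac{\|V\|_F^2}{32\kappa}+Cp\lambda_0^2\qquad\text{for all }\pi.\tag{15}$$

*Step 2: an entrywise inequality.* Let $\widehat U$ be a global minimizer compatible with $\pi$. For $i\ne j$, write $y=\widehat u_{ij}$, $z=u_{ij}^\pi$, $h=y-z$ and $v=z\,1\{|z|\le\tau\}$. We claim that
$$\tau|h+v|+v^2\le4\{h^2+\tau\min(|y|,\tau)\}.$$

Suppose that $|z|\le\tau$. The left side is $\tau|y|+z^2$. Here $z^2\le2h^2+2\tau\min(|y|,\tau)$. Also $\tau|y|$ is at most $2\tau\min(|y|,\tau)$ if $|y|\le2\tau$, and at most $2h^2$ otherwise.

Suppose that $|z|>\tau$. The left side is $\tau|h|$. This is at most $2h^2$ if $|h|\ge\tau/2$. Otherwise $|y|\ge\tau/2$, and it is at most $\tau\min(|y|,\tau)$. This proves the claim.

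Let $\Psi=\|H\|_F^2+\tau\sum_{i\ne j}\min(|\widehat u_{ij}|,\tau)$. Summing the claim, and using $\tau|h|\le h^2+\tau^2$ on the diagonal, gives
$$\tau\|H+V\|_1+\|V\|_F^2\le4\Psi+p\tau^2.$$
Write $H=(H+V)-V$. By the choice of $\tau$ and (15),
$$\langle EU^\pi,H\rangle\ge-\Psi/(8\kappa)-Cp\lambda_0^2.$$

*Step 3: conclusion.* For $C_0$ large, (6) gives $p_\lambda(t)\ge\tau\min(t,\tau)$. Every exact DAG lies in $\mathcal D_\lambda$ and has the same value of $L$. So (5), (12) and (14) give
$$\min_{\pi'}P(U^{\pi'})\ge P(\widehat U)+\frac{\|H\|_F^2}{4\kappa}+\langle EU^\pi,H\rangle-Cp\lambda_0^2\ge\frac{\Psi}{8\kappa}-Cp\lambda_0^2.$$
Since $D(\widehat U)\le2\kappa\Psi$ by (9), part 2 follows. ∎

### A.5 Proof of Theorem 4

We join many copies of a three-variable model by weak edges along an expander. Within each copy, every convex penalty prefers to place the source last. We show that this preference forces a large amount of fill.

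**The construction.** Let $\epsilon>0$ be a small absolute constant, and let $\Delta$ be large in terms of $\eta$. Take the graph $G$ of Lemma 7, with $N$ a multiple of $4$.

By the expander mixing lemma, any two disjoint sets of size $N/4$ are joined by at least $\Delta N/20$ edges. Orient the edges at random. By Hoeffding's inequality, fewer than a quarter of these edges point from the first set to the second with probability at most $e^{-\Delta N/160}$. There are at most $4^N$ pairs of sets. We can therefore fix an orientation in which at least $\Delta N/80$ edges point from any set of size $N/4$ to any disjoint set of that size.

Let
$$\Gamma=\begin{pmatrix}1&2/3&2/3\\2/3&1&0\\2/3&0&1\end{pmatrix}.$$
For each vertex $a$, take an independent triple $(Z_a,W_a,Y_a^0)\sim\mathcal N(0,\Gamma_a)$, where $\Gamma_a$ is entrywise within $\epsilon$ of $\Gamma$. Put
$$Y_a=Y_a^0+\sum_{a'\to a}\beta_{a'a}Z_{a'},\qquad\frac{\epsilon}{2\Delta}<\beta_{a'a}<\frac\epsilon\Delta.$$
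We call the $3N$ variables $(Z_a,W_a,Y_a)_a$ a *block*.

These distributions form an open subset of the Gaussian model on the DAG with edges $Z_a\to W_a$, $Z_a\to Y_a$, $W_a\to Y_a$, and $Z_{a'}\to Y_a$ for $a'\to a$. The degrees are at most $\Delta+2$. The weights within a triple are close to $2/3$, $6/5$ and $-4/5$.

Lowering $\mathrm{Var}(Y_a^0)$ by $\sum_{a'}\beta_{a'a}^2$ gives a member with unit variances. Faithful parameters are dense (Spirtes et al., 2000), and rescaling variables preserves faithfulness. So we may fix a faithful member with unit variances.

Its covariance is $\Sigma=(I+B)\Lambda(I+B)^T$, where $\Lambda=\mathrm{diag}(\Gamma_a)$ and $B$ holds the weights $\beta_{a'a}$. All row and column sums of $B$ are at most $\epsilon$. With $\Sigma^0=\mathrm{diag}(\Gamma,\dots,\Gamma)$, we therefore have $\|\Sigma-\Sigma^0\|_{1\to1}\le C\epsilon$. The eigenvalues of $\Gamma$ are $1$ and $1\pm2\sqrt2/3$, so (A) holds with $\kappa=35$.

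A Neumann series gives $\|\Sigma_{SS}^{-1}-(\Sigma^0_{SS})^{-1}\|_{1\to1}\le C\epsilon$ for all $S$. This proves (C). By (1), it also shows that each column of $U^\pi$ is within $C\epsilon$, in $\ell_1$ norm, of the corresponding column for $\Sigma^0$. For $\Sigma^0$, direct calculation gives these absolute off-diagonal entries within a triple:

| Last variable of the triple | Entries in its column | Remaining entry |
|---|---|---|
| $Z_a$ | $2,\ 2$ | $0$ |
| $W_a$ or $Y_a$ | $6/\sqrt5,\ 4/\sqrt5$ | $2/\sqrt5$ |

Call an ordering *reversed* if $Z_a$ is last in its triple for at least $N/2$ vertices $a$.

**Lemma 10.** *There are $k_0$ and $c_\eta$, depending on $\eta$, with the following property. If $\pi$ is reversed and $k_0\le k\le N^{c_\eta}$, then at least $N/200$ columns of $U^\pi$ each contain $k$ off-diagonal entries of absolute value at least $k^{-1-\eta/4}$.*

**Proof.** *Step 1: counting paths.* Take $N/2$ vertices at which $Z_a$ is last, and sort them by the position of $Y_a$. Call the first half $\mathcal Y$ and the second half $\mathcal Z$. Then $Y_a\prec Z_{a'}$ whenever $a\in\mathcal Y$ and $a'\in\mathcal Z$.

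Consider the bipartite graph of edges that point from $\mathcal Z$ to $\mathcal Y$. Delete its vertices one at a time as follows. If some vertex has degree less than $\Delta/80$, delete it. Otherwise, mark and delete the remaining $a\in\mathcal Y$ whose $Y_a$ comes latest.

Deletions of the first kind remove at most $\Delta N/160$ edges. So at least $N/160$ vertices are marked, and at least $N/200$ of these are tree-like.

Fix a marked tree-like vertex $a_0$, and let $2\ell\le R_N$. The graph present when $a_0$ was marked contains at least $(\Delta/100)^{2\ell}$ paths $a_0,a_1,\dots,a_{2\ell}$, and their endpoints are distinct. Fix one such path. Let $S$ consist of the variables up to and including $Y_{a_0}$. Then $Y_{a_q}\in S$ for even $q$, and $Z_{a_q}\notin S$ for odd $q$.

*Step 2: the entry given by a path.* Let $\Pi$ consist of the rows of $I+B$ indexed by $S$, and put
$$\mathcal K=\begin{pmatrix}\Lambda^{-1}&\Pi^T\\\Pi&0\end{pmatrix}.$$
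The lower right block of $\mathcal K^{-1}$ is $-\Sigma_{SS}^{-1}$. Write $z(a)$ for the index of $Z_a$ in the first group of coordinates. If $Y_a\in S$, write $y(a)$ for its index in the second group.

Split $\mathcal K=\mathcal K_0+\mathcal K_1$, where $\mathcal K_0$ is obtained by setting $B=0$. Then $\mathcal K_0$ is block diagonal over the vertices of $G$, with $\|\mathcal K_0^{-1}\|\le C$, and $\|\mathcal K_1\|\le\epsilon$. An edge $a'\to a$ with $Y_a\in S$ contributes to $\mathcal K_1$ only the symmetric pair of entries $\beta_{a'a}$ that links $z(a')$ and $y(a)$. Other edges contribute nothing.

The diagonal entry of $\mathcal K_0^{-1}$ at $z(a)$ is the conditional variance of $Z_a$, under $\Gamma_a$, given the members of its triple in $S$. It is at least $1/20$ if $Z_a\notin S$. The diagonal entry at $y(a)$ is minus an inverse conditional variance, so it is at most $-1/2$. For small $\epsilon$, the restriction of $\mathcal K$ to any set of vertices is invertible, and these entries of its inverse are at least $1/25$ in absolute value.

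Let $x$ be the column $y(a_0)$ of the inverse of $\mathcal K$ restricted to the ball of radius $R_N$ about $a_0$. By the Neumann series, $x$ differs from the same column of $\mathcal K^{-1}$ by at most $C2^{-R_N}$.

Put $i_q=y(a_q)$ for even $q$, and $i_q=z(a_q)$ for odd $q$. Root the ball at $a_0$. For $q\ge1$, the subtree $\mathcal T_q$ rooted at $a_q$ is attached to the rest only through the entry $\beta_q$ that links $i_{q-1}$ and $i_q$. The equations for $x$ on $\mathcal T_q$ therefore give
$$x_{i_q}=-\beta_q\,(\mathcal K_{\mathcal T_q}^{-1})_{i_qi_q}\,x_{i_{q-1}}.$$
Hence $|x_{i_{2\ell}}|\ge25^{-2\ell-1}(\epsilon/2\Delta)^{2\ell}$.

If $\ell$ is at most a small multiple of $\log N$, depending on $\Delta$, this is at least twice the truncation error. By (1), the entry of $U^\pi$ in row $Y_{a_{2\ell}}$ and column $Y_{a_0}$ is then at least $(c_1/\Delta)^{2\ell}$ in absolute value, where $c_1<1$ is an absolute constant.

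*Step 3: choice of parameters.* Take $\Delta$ so large that $c_1/\Delta\ge(\Delta/100)^{-1-\eta/5}$. Let $\ell$ be least with $(\Delta/100)^{2\ell}\ge k$. The entries found above are then at least $(\Delta^2k)^{-1-\eta/5}$, which exceeds $k^{-1-\eta/4}$ for $k\ge k_0$. ∎

The next lemma says that no DAG is both accurate and nearly optimal.

**Lemma 11.** *Consider one block, so that $p=3N$. Let $n$ be large, $N\ge n^{1/c_\eta}$ and $\log p\le n^{1/4}$. Use a convex penalty $f$ with $f(0)=0$ and $\lambda:=f'(0+)\ge C_0\lambda_0$, where $C_0$ is a large absolute constant. Put $\delta=n^{-1/2-\eta/3}$. On $\mathcal A$, every DAG $U$ satisfies*
$$D(U)+Q(U)-\inf Q\ge N\delta.$$

**Proof.** Suppose not, and let $\pi$ be compatible with $U$. By (9), $\|H\|_F^2\le CN\delta$. The entries of $EU^\pi$ are at most $C\lambda/C_0$ in absolute value. Note also that $\lambda_0^2\le\delta=o(\lambda)$.

*Step 1: $\pi$ is reversed.* Let $\pi^\circ$ put every $Z_a$ last in its triple. A convex function that vanishes at zero is superadditive. So the table gives $P(U^{\pi^\circ})\le2Nf(2.01)$ for small $\epsilon$.

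Since $Q(U)\le Q(U^{\pi^\circ})+N\delta$, identity (5) gives
$$P(U)\le2Nf(2.01)+(C\lambda/C_0)\|H\|_1+N\delta.$$
Here $\lambda\|H\|_1\le P(U)+CN\lambda$ and $\lambda\le f(2.01)$. For $C_0$ and $n$ large, it follows that $P(U)\le2.02\,Nf(2.01)$.

Now consider the $2N$ entries that link the last variable of each triple to the other two. If $\pi$ is not reversed, their mean absolute value in $U^\pi$ is at least $(2+\sqrt5)/2-C\epsilon$. In $U$ it is then at least $2.1$. By Jensen's inequality and convexity,
$$P(U)\ge2Nf(2.1)\ge2N\,\frac{2.1}{2.01}\,f(2.01)>2.08\,Nf(2.01).$$
This is a contradiction, so $\pi$ is reversed.

*Step 2: shrinking the fill lowers $Q$.* Put $k=\lceil\sqrt n\rceil$ and $t=k^{-1-\eta/4}$, so that $t=o(\lambda)$. Lemma 10 gives a set $J$ of off-diagonal positions with $|u_{ij}^\pi|\ge t$ and
$$|J|t^2\ge cNn^{-1/2-\eta/4}.\tag{16}$$

For $i\ne j$, let $m_{ij}=|u_{ij}^\pi|-t\,1\{(i,j)\in J\}$. Define $U'$ by projecting each off-diagonal $u_{ij}$ onto $[-m_{ij},m_{ij}]$ and keeping the diagonal of $U$. Then $U'$ is compatible with $\pi$.

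Put $H'=U'-U^\pi$. Projection is a contraction, so $\|H'\|_F^2\le2\|H\|_F^2+2|J|t^2$. Since $|u'_{ij}|\le|u_{ij}^\pi|$ off the diagonal, we also have $\sum_j\|h_j'\|_1^2\le CN$. For $(i,j)\in J$,
$$t\,|u_{ij}-u_{ij}'|\ge t(t-|H_{ij}|)\ge(t^2-H_{ij}^2)/2.$$

Convexity gives $P(U)-P(U')\ge\lambda\|U-U'\|_1$. Apply (5) to $U$ and to $U'$. The terms in $x_j$ cancel. Discard the nonnegative quadratic term for $U$, and bound the one for $U'$ by (12). This gives
$$Q(U)-Q(U')\ge\frac\lambda2\|U-U'\|_1-C_2\big(\|H\|_F^2+|J|t^2+N\lambda_0^2\big).$$
For large $n$ we have $\lambda\ge4(C_2+1)t$. The first term is then at least $(C_2+1)(|J|t^2-\|H\|_F^2)$, and therefore
$$Q(U)-Q(U')\ge|J|t^2-CN\delta.$$
By (16), this exceeds $N\delta$ for large $n$, which is a contradiction. ∎

**Proof of Theorem 4.** The statement about convex penalties is Lemma 11 for a single block with $3N=p$. It remains to treat the $\ell_1$ penalty for all $\lambda>0$.

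Let $N$ be the least multiple of $4$ that is at least $n^{1/c_\eta}$. Let $\Sigma$ consist of $\lfloor p/(6N)\rfloor$ independent blocks, and let the remaining variables be independent standard Gaussians. We call the blocks and these isolated variables *components*. Choose $C_\eta$ so that $p\ge12N$ and $\lambda_0/2\ge C_0\sqrt{\log(3N)/n}$. Split the isolated variables into sets $I_1$ and $I_2$, each of size at least $p/5$, and put $s=\lceil\sqrt n\rceil$.

For large $n$, the following four events hold together with probability at least $1-1/n$.

1. The event $\mathcal A$ holds for the whole model.
2. At least half of the blocks satisfy their own event $\mathcal A$, in dimension $3N$. This follows from Markov's inequality.
3. For every response, every $\lambda>0$ and every set of columns of $X$, each Lasso solution has at most $n$ nonzero coefficients. This holds almost surely for a design with a density (Tibshirani, 2013).
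4. For each $j\in I_2$, at least $s$ indices $i\in I_1$ have $\widehat\Sigma_{ij}\widehat\Sigma_{jj}^{-1/2}\ge\lambda_0$. For fixed $j$ these quantities are independent $\mathcal N(0,1/n)$ variables. The expected count exceeds $p^{2/5}$, and Chernoff's bound applies.

Let $\widehat U$ be a global minimizer. Write $\widehat U=\widetilde U+F$, where $F$ holds the entries between different components. Every $U^\pi$ is block diagonal over the components. So (3) and (9) give $D(\widetilde U)\le D(\widehat U)$ and $\|F\|_F^2\le CD(\widehat U)$.

Given the ordering and the diagonal, each column of $\widehat U$ solves a Lasso problem. By event 3, each column of $F$ has at most $n$ nonzero entries. For $x\le1$, the function $x\mapsto Q(\widehat U-xF)$ is a polynomial of degree at most two with a minimum at zero. Hence, by (10),
$$Q(\widetilde U)-Q(\widehat U)=\tfrac12\mathrm{tr}(F^T\widehat\Sigma F)\le C\log p\,\|F\|_F^2.$$
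Let $D_g$ and $Q_g$ be the loss and objective of component $g$. Combining these bounds gives
$$C\log p\cdot D(\widehat U)\ge\sum_g\Big\{D_g(\widetilde U_g)+Q_g(\widetilde U_g)-\inf Q_g\Big\}+\Big\{\sum_g\inf Q_g-\inf Q\Big\}.\tag{17}$$
Every expression in braces is nonnegative.

If $\lambda\ge\lambda_0/2$, Lemma 11 applies to each block in event 2. The right side of (17) is then at least $cp\,n^{-1/2-\eta/3}$.

If $\lambda<\lambda_0/2$, start from the componentwise minimizers, for which $u_{jj}=\widehat\Sigma_{jj}^{-1/2}$ when $j\in I_2$. For each $j\in I_2$, set $u_{ij}=-\lambda_0/4$ at $s$ of the indices in event 4. The result is still a DAG. Since $s\lambda_0^2\to0$, (10) shows that the submatrix of $\widehat\Sigma$ on these $s$ indices has norm at most $2$. Each $j$ therefore changes $Q$ by at most
$$\frac{s\lambda_0}4(\lambda-\lambda_0)+\frac{s\lambda_0^2}{16}\le-\frac{s\lambda_0^2}{16}.$$
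So the last term in (17) is at least $cp\,n^{-1/2}$.

In both cases, dividing by $C\log p\le Cn^{\eta/2}$ proves (8) for large $n$. ∎

**Proof of Proposition 5.** Minimize $Q$ over those elements of $\mathcal D_\lambda$ that are compatible with some ordering in which every $Z_a$ is last in its triple. A minimizer exists, because the off-diagonal entries are bounded and $Q\to\infty$ as any diagonal entry tends to $0$ or $\infty$.

The minimizer is stationary for its ordering. On $\mathcal A$, (14) shows that it contains all the edges $W_a\to Z_a\leftarrow Y_a$. Every nearby DAG contains them too, so every nearby element of $\mathcal D_\lambda$ lies in the set over which we minimized. It is therefore a local minimizer over $\mathcal D_\lambda$.

By (14), each node has at most $C/\lambda$ parents. Apply Lemma 10 with $k=\lceil2C/\lambda\rceil$. In each of the $N/200$ columns, at least half of the $k$ entries are missed. So (9) gives $D(\widehat U)\ge cNk^{-1-\eta/2}\ge p\lambda^{1+\eta}$ for small $\lambda$. ∎
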